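\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,compress,sort]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Pack}{\operatorname{Pack}}
\newcommand{\rJ}{\operatorname{rank}_{\mathrm{J}}}
\newcommand{\rBN}{\operatorname{rank}_{\mathrm{BN}}}

\title{Does a Bottleneck Make a Function Cheap?\\ Weight Decay at Infinite Width and Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The squared weight norm per layer that a very deep ReLU network needs in order to represent a piecewise linear function lies between the Jacobian rank and the bottleneck rank of that function.
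Ongie and Parhi recently showed that the lower bound extends to Lipschitz functions and networks of unbounded width, and asked whether the upper bound extends too.
We show that it does not, even approximately.
For every $c$, we construct a function on a cube that has finite cost and factors through the real line by Lipschitz maps, but costs at least $c$ per layer at every large depth.
Our main tool is an entropy inequality that holds at all widths.
Up to lower-order terms, it says that half the squared weight norm of a network of depth $L$ bounds the metric entropy of its image at scale $e^{-L/2}$.
It follows that the infinite-depth cost of a function is at least the box dimension of its image.
This bound implies the Jacobian bound, and it is attained, for every integer dimension, by functions of Jacobian rank one.
\end{abstract}

\section{Introduction}
Training a neural network with weight decay amounts to penalizing each function by its representation cost, the smallest squared parameter norm with which the network can compute it.
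The functions of low cost are the ones that the trained model prefers.
For deep linear networks, the cost divided by the depth converges to the rank of the linear map~\cite{dai}.

\citet{jacot1} found a counterpart of this fact for ReLU networks.
A nonlinear function has two natural ranks.
Its Jacobian rank is the largest rank of its derivative, and its bottleneck rank is the smallest $k$ for which it can be written as $h\circ g$ with $g$ taking values in $\R^k$.
For piecewise linear functions, the limiting cost per layer lies between the two.
The upper bound comes from a network that computes $g$, copies $k$ numbers through almost all of its layers, and then computes $h$.
It is the basis for the view that depth makes functions with a low-dimensional intermediate representation cheap.

Piecewise linear functions are only a small part of what networks of bounded norm can approximate as their width grows.
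\citet{op} studied the extension of the cost to such limits, which are Lipschitz functions.
They proved that the Jacobian rank remains a lower bound at infinite depth, and left open whether the bottleneck rank remains an upper bound.

In this paper, we answer their question negatively.
The failure persists if the domain is a cube and the function is assumed to have finite cost at some depth.
Under both restrictions, we show that functions of bottleneck rank one can have arbitrarily large infinite-depth cost.
Hence no function of the bottleneck rank is an upper bound.
The proof rests on an inequality between the weight norm of a network and the number of well-separated outputs that it can produce.
The same inequality improves the known lower bound, replacing the Jacobian rank by the box dimension of the image.
We finally give functions of Jacobian rank one for which the new bound determines the infinite-depth cost exactly.

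\section{Related Work}
Representation costs are known explicitly for linear networks~\cite{dai} and for ReLU networks with one hidden layer~\cite{savarese,owss}.
For deeper ReLU networks, small norm forces the weight matrices to be close to low rank on average~\cite{timor}.
\citet{jacot2} studied finite-depth corrections to the cost and the shape of the hidden representations, and \citet{boix} obtained rank bounds for residual networks.
Another line of work defines function spaces for deep networks of unbounded width and bounds their complexity~\cite{ew,nn}.
The works closest to ours are those of \citet{jacot1} and \citet[Section~9]{op}, described above.
Jacot also conjectured that the upper bound is an equality for piecewise linear functions.
Our counterexamples concern Lipschitz factorizations, and we do not address that conjecture.

Several of our tools come from elsewhere.
That a contraction lowers the entropy of a distribution smoothed by Gaussian noise is the entropic Kneser--Poulsen phenomenon of \citet{al}.
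We include the short proof of the case that we need.
Bounding a dimension by singular values goes back to the theory of attractors~\cite{do}, and our rank-one maps onto cubes follow the construction of \citet{kaufman}.
We also use the Rademacher bound of \citet{grs}, the covering bound of \citet{abch}, the Fourier criterion of \citet{barron} in its ReLU form~\cite{kb}, and the standard fact that a random function is onto on every member of a small family of large sets.

\section{Preliminaries}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm of a vector and for the size of a set, and $\|\cdot\|_F$ for the Frobenius norm.
Logarithms are natural.
The ReLU $\sigma(z)=\max(z,0)$ acts coordinatewise.
For a bounded set $A$, $\Pack(A,\varepsilon)$ is the largest number of points of $A$ with pairwise distances at least $\varepsilon$.
The lower and upper box dimensions $\underline{\dim}\,A$ and $\overline{\dim}\,A$ are the lower and upper limits of $\log\Pack(A,\varepsilon)/\log(1/\varepsilon)$ as $\varepsilon\to0$.

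Let $\X\subset\R^d$ be compact and let $f:\X\to\R^D$ be Lipschitz.
When $\X$ has interior points, $\rJ(f)$ is the essential supremum of the rank of the derivative of $f$ over the interior.
The bottleneck rank $\rBN(f)$ is the least $k$ such that $f=h\circ g$ for Lipschitz maps $g:\X\to\R^k$ and $h:\R^k\to\R^D$.
Allowing merely continuous factors can only lower this number, so our counterexamples also cover that definition.

\subsection{Networks and Their Representation Cost}
A network of depth $L$ is a map
\[
F_\theta(x)=W_L\,\sigma\big(\cdots\sigma(W_1x+b_1)\cdots\big)+b_L
\]
with arbitrary finite widths.
Put $\|\theta\|^2=\sum_i\big(\|W_i\|_F^2+|b_i|^2\big)$.
The extended representation cost per layer is
\[
R_L(f)=\lim_{\varepsilon\to0}\ \inf\Big\{\tfrac1L\|\theta\|^2:\ \sup_{x\in\X}|F_\theta(x)-f(x)|\le\varepsilon\Big\}.
\]
We say that $f$ has \emph{finite cost} if $R_L(f)<\infty$ for some $L$.
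In that case $R_L(f)\le D+O(1/L)$, because the output can be copied through additional layers (Lemma~\ref{lem:cheap}).
The question of \citet{op} is whether every Lipschitz function satisfies
\begin{equation}\label{eq:question}
\limsup_{L\to\infty}R_L(f)\le\rBN(f).
\end{equation}

Our results do not depend on two conventions in this definition.
All lower bounds use only the weight matrices and all upper bounds include the biases, so it does not matter whether biases are penalized.
Also, networks of fixed depth and bounded weight norm are uniformly Lipschitz, so pointwise approximation gives the same cost as uniform approximation.

\section{Does a Bottleneck Make a Function Cheap?}
Our main result is that \eqref{eq:question} fails by an arbitrarily large amount.

\begin{theorem}\label{thm:main}
For every integer $c\ge2$, there are $d,D\in\mathbb{N}$ and a function $f:[0,1]^d\to\R^D$ such that:
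\begin{enumerate}[leftmargin=0.6cm]
\item $f$ has finite cost;
\item $\rBN(f)=1$;
\item $R_L(f)\ge c$ for all sufficiently large $L$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}.
Informally, at each of infinitely many scales, $f$ splits its input into $D$ blocks, looks up each block in a random table, and outputs the $D$ entries.
Their amplitude is almost the largest at which a network of bounded norm can store such a table.
The possible outputs form a grid, and $f$ moves only along an arc that winds through this grid.
The position along the arc is therefore a one-dimensional bottleneck.
It is a Lipschitz function of the input, but the arc is much longer than the grid is wide, so it contains the table at too large an amplitude.

A network of low cost per layer cannot get around this.
If its first half performs the lookups, the results come out at a small amplitude, and the second half cannot keep all of their combinations apart.
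If it postpones the lookups, it must pass on the $D$ addresses, which have too many combinations as well.
The proof handles these strategies and all mixtures of them by one counting argument.

\subsection{Why Require Finite Cost and a Convex Domain?}
If either requirement is dropped, there are simpler counterexamples.
They exploit the fact that a function of finite cost has a one-sided derivative along every ray.

\begin{observation}\label{obs}
The following functions have bottleneck rank one.
\begin{enumerate}[leftmargin=0.6cm]
\item The function $f(x)=x\sin(\log x)$ on $[0,1]$, with $f(0)=0$. It satisfies $R_L(f)=\infty$ for all $L$.
\item The identity on $\X=\{0\}\cup\{2^{-j}v_j:j\ge1\}$, where $(v_j)$ is dense in the unit sphere of $\R^d$ and $d\ge2$. It satisfies $R_L(f)\to d$.
\end{enumerate}
\end{observation}

The proof is in Appendix~\ref{app:obs}.
In the first example no network of bounded norm can approximate the function.
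In the second, the network is forced to have full Jacobian rank at points outside the domain.
Theorem~\ref{thm:main} shows that excluding these two effects does not rescue \eqref{eq:question}.

\subsection{What Does the Weight Norm Measure?}
The known lower bound follows a small $k$-dimensional volume through the layers.
It gives nothing beyond $1$ for a function of Jacobian rank one.
We follow instead the information that a hidden representation retains about the input after Gaussian noise is added.

\begin{theorem}\label{thm:entropy}
\leavevmode
\begin{enumerate}[leftmargin=0.6cm]
\item Let $F$ be a network of depth $L$ with $\sum_i\|W_i\|_F^2\le\Theta$, and let $A$ lie in a ball of radius $\rho>0$. For every $t>0$,
\[
\log\Pack\big(F(A),\,4\rho\,t^L\sqrt B\big)\le B,\qquad\text{where }B=2+\frac{\Theta}{2et^2}.
\]
\item Every Lipschitz function $f$ on a compact set $\X$ satisfies
\[
\liminf_{L\to\infty}R_L(f)\ge\underline{\dim}\,f(\X)
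\qquad\text{and}\qquad
\limsup_{L\to\infty}R_L(f)\ge\overline{\dim}\,f(\X).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:entropy}.
No width or input dimension appears in the first part.
The choice $t=e^{-1/2}$ gives $B=2+\Theta/2$, which is the source of the constant $1$ in the second part.

\subsection{Is the Dimension Bound Stronger than the Jacobian Bound?}
It is never weaker.
Suppose that the derivative of $f$ has rank $k$ at an interior point.
By Brouwer's theorem, the image of every neighborhood of that point has a linear projection that contains a $k$-dimensional ball.
Hence $\underline{\dim}\,f(\X)\ge\rJ(f)$.
The next result, proved in Appendix~\ref{app:kaufman}, shows that the improvement can be arbitrarily large and that the new bound is attained.

\begin{theorem}\label{thm:kaufman}
For every $D\ge1$, there is a function $f:[0,1]^{4D}\to\R^D$ of finite cost with
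\[
\rJ(f)=1\qquad\text{and}\qquad\lim_{L\to\infty}R_L(f)=\underline{\dim}\,f\big([0,1]^{4D}\big)=D.
\]
\end{theorem}

\section{The Bottleneck Rank from Another Perspective}
The copying argument of \citet{jacot1} survives if the factors are required to have finite cost themselves.
Let $\operatorname{rank}_{\mathrm{net}}(f)$ be the least $k$ such that $f=h\circ g$, where $g:\X\to\R^k$ and $h:g(\X)\to\R^D$ both have finite cost.
Theorem~\ref{thm:entropy} and Lemma~\ref{lem:cheap} give, for every function of finite cost on a cube,
\[
\rJ(f)\le\underline{\dim}\,f(\X)\le\liminf_{L\to\infty}R_L(f)\le\limsup_{L\to\infty}R_L(f)\le\operatorname{rank}_{\mathrm{net}}(f).
\]
Theorem~\ref{thm:main} can thus be read as a statement about factorization.
A function may have finite cost and depend on a single Lipschitz feature, and yet admit no encoder and decoder of finite cost with fewer than $c$ latent coordinates, whatever their depths.

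\section{Conclusion}
We showed that, at unbounded width, the bottleneck rank gives no upper bound on the infinite-depth cost, even for functions of finite cost on a cube.
We also replaced the Jacobian lower bound by the box dimension of the image.
The dimensions in Theorem~\ref{thm:main} are doubly exponential in $c$, and we do not know the largest possible gap on a cube of given dimension.
Nor do we have a formula for the limiting cost: the function in Theorem~\ref{thm:main} has a one-dimensional image, so the dimension bound is not always tight.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
This proof uses the first part of Theorem~\ref{thm:entropy}, which is proved independently in Appendix~\ref{app:entropy}.
We repeatedly use that positive scalars commute with $\sigma$.
Thus, for $\gamma_1,\dots,\gamma_L>0$,
\begin{equation}\label{eq:scale}
\text{replacing }(W_i,b_i)\text{ by }(\gamma_iW_i,\ \gamma_1\cdots\gamma_i\,b_i)\text{ multiplies the output by }\gamma_1\cdots\gamma_L .
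\end{equation}

\subsection{Functions of Finite Cost}
Consider maps $f_j$ with values in a fixed Euclidean space, defined on subsets of a fixed bounded set.
We call the family \emph{cheap} if there are $L_0$ and $C$ such that every $f_j$ is a uniform limit of networks of depth $L_0$ with $\|\theta\|^2\le C$.
A cheap family is uniformly bounded and uniformly Lipschitz.

\begin{lemma}\label{lem:cheap}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=0.8cm]
\item Compositions, concatenations, sums and coordinatewise minima of a fixed number of cheap families are cheap.
\item Continuous piecewise linear maps on $[0,1]$ form a cheap family if their initial values, their initial slopes and the total variations of their slopes are bounded.
\item Real functions $z\mapsto\int e^{i\langle\omega,z\rangle}\,d\mu(\omega)$ on a cube form a cheap family if $\int(1+|\omega|^2)\,d|\mu|$ is bounded.
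\item If $(f_j)_{j\ge1}$ is cheap on a common domain and $0<\gamma<1$, then $\sum_j\gamma^jf_j$ has finite cost.
\item If $g:\X\to\R^k$ and $h:g(\X)\to\R^D$ have finite cost, then $R_L(h\circ g)\le k+O(1/L)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) To compose two networks, merge the last affine map of one with the first affine map of the other.
The norm stays bounded, and the approximation error tends to zero because the outer networks are uniformly Lipschitz.
Depths can be equalized using $z=\sigma(z)-\sigma(-z)$, after which networks can be run in parallel.
Sums and minima are computed by fixed networks.

(b) Write the map as $f(0)+\sum_k v_k\sigma(s-s_k)$, with $s_k\in[0,1]$ and $\sum_k|v_k|$ bounded.
Give unit $k$ incoming and outgoing weights of norm $|v_k|^{1/2}$.
Then $\|\theta\|^2\le|f(0)|^2+3\sum_k|v_k|$.

(c) A function $\cos(\langle\omega,z\rangle+\vartheta)$ depends on one unit direction, with first derivative at most $|\omega|$ and second derivative at most $|\omega|^2$.
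Its piecewise linear interpolants are therefore a constant in $[-1,1]$ plus a combination of ReLUs with unit weight vectors, bounded biases and coefficients of total size $O(1+|\omega|^2)$.
Approximate the integral by finite sums and balance each unit as in (b).

(d) Apply \eqref{eq:scale} to a network approximating $f_j$, with every factor equal to $\gamma^{j/L_0}$.
Run the first $J$ of these networks in parallel and add their outputs.
The squared norm is at most $C\sum_j\gamma^{2j/L_0}+C(\sum_j\gamma^j)^2$, where the last term accounts for the output bias.
This does not depend on $J$, and the series converges uniformly.

(e) Add a constant to make the approximants of $g$ positive on $\X$.
Insert identity layers of width $k$, each of squared norm $k$, then subtract the constant and apply an approximant of $h$.
\end{proof}

\subsection{Construction of the Function}
Put $\kappa(s)=2c\cdot4^s$, and define the following integers in order:
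\begin{gather*}
\kappa_2=\kappa(c+1),\qquad \lambda=2\kappa_2+2,\qquad \kappa_1=\kappa(\lambda+1),\qquad P=\kappa_1+1,\\
D=P(\kappa_2+1),\qquad n=2P(\lambda+c)-12,\qquad d=nD.
\end{gather*}
They depend only on $c$, as do all constants $C$ below. Note that $P\ge14$.
For each scale $j\ge1$, put
\begin{equation}\label{eq:params}
m=2^j,\qquad u=m^P,\qquad r=u^{-\lambda}=m^{-2D},\qquad a=r\,u^{-c},\qquad N=m^n=a^{-2}m^{-12}.
\end{equation}
We mostly suppress the index $j$.

\paragraph{The arc.}
Let $\Gamma_1$ be the segment from $0$ to $m-1$.
Let $\Gamma_k\subset\R^k$ run forwards through $\Gamma_{k-1}\times\{0\}$, take a unit step in the last coordinate, run backwards through $\Gamma_{k-1}\times\{1\}$, and so on up to height $m-1$.
It is a simple arc of $m^k-1$ unit steps.
It starts at the origin and, since $m$ is even, ends at $(0,\dots,0,m-1)$.

For $y\in\{0,\dots,m-1\}^D$, we define a route $p(\cdot,y):[0,1]\to\R^D$ from the origin to $y$, in phases $k=D,D-1,\dots,1$.
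In phase $k$, a point $q$ runs through $\Gamma_k$, and the route is at
\[
\big(q_1,\dots,q_{k-1},\ \min(q_k,y_k),\ y_{k+1},\dots,y_D\big).
\]
All unit steps of $q$, over all phases, take equal time. There are at most $2m^D$ of them.

The route stays in $\Gamma_D$.
Indeed, its first $k$ coordinates either equal $q$ or lie in $\Gamma_{k-1}\times\{y_k\}\subset\Gamma_k$, where $\Gamma_0$ is a point, and $\Gamma_k\times\{(y_{k+1},\dots,y_D)\}\subset\Gamma_D$.
We can write the route as
\begin{equation}\label{eq:route}
p(s,y)=\alpha(s)+\min\big(\beta(s),y\big),
\end{equation}
where in phase $k$
\[
\alpha=(q_1,\dots,q_{k-1},0,\dots,0),\qquad \beta=(0,\dots,0,q_k,m-1,\dots,m-1).
\]
The maps $\alpha$ and $\beta$ do not depend on $y$ and vanish at $0$.
They are continuous across phases, because of the endpoints of $\Gamma_k$.
Each has at most $2m^D$ linear pieces, with slopes of norm at most $2m^D$.
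We use \eqref{eq:route} to define $p(s,y)$ for all $y\ge0$, so that $p(0,y)=0$ for all such $y$.

\paragraph{The table.}
Split $[1/m,2/m]$ into its lower half $I_j$ and its upper half $I_j'$.
Divide $I_j$ into $m$ cells of width $w=1/(2m^2)$, and let $\Xi$ be the set of their centers.
Put $V=\Xi^n$, so that $|V|=N$.
Let
\[
T=T_j:V\to\{0,\dots,m-1\}
\]
be a table, to be chosen in Section~\ref{app:lower}.
Fix a smooth $\chi:\R^n\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]^n$ and is supported in $(-\frac12,\frac12)^n$.
Write $x=(x^{(1)},\dots,x^{(D)})\in[0,1]^d$, with blocks in $\R^n$, and define
\begin{gather*}
\widetilde T(z)=\sum_{\xi\in V}T(\xi)\,\chi\Big(\frac{z-\xi}{w}\Big),\qquad
\psi(s)=\sum_{\xi\in\Xi}\sigma\Big(1-\frac{4|s-\xi|}{w}\Big),\qquad
\varphi(x)=\min_{i\le d}\psi(x_i),\\
f_j(x)=a\,p\Big(\varphi(x),\ \big(\widetilde T(x^{(1)}),\dots,\widetilde T(x^{(D)})\big)\Big).
\end{gather*}
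Where $\varphi=0$, we have $f_j=0$.
Where $\varphi>0$, each $\widetilde T(x^{(k)})$ is an entry of the table.
Hence $f_j$ takes values in the arc $a\Gamma_D$, and it vanishes unless the first coordinate $x_1$ is in the interior of $I_j$.

\paragraph{Joining the scales.}
Let $\Lambda_j=a(m^D-1)\le m^{-D}$ be the length of the arc at scale $j$, and put $o_j=2\sum_{i>j}\Lambda_i$ for $j\ge0$.
Let $h:\R\to\R^D$ run along that arc and back to the origin, at unit speed, on the interval $[o_j,o_{j-1}]$.
Put $h=0$ outside these intervals.
Define $g:[0,1]^d\to\R$ as follows.
\begin{itemize}[leftmargin=0.6cm]
\item If $x_1\in I_j$, then $g(x)$ is $o_j$ plus the length of the part of $a\Gamma_D$ between the origin and $f_j(x)$.
\item If $x_1\in I_j'$, then $g$ is affine in $x_1$ and increases from $o_j$ to $o_{j-1}$.
\item If $x_1=0$, then $g(x)=0$.
\end{itemize}
These definitions agree on the common boundaries, and $g$ is continuous at $x_1=0$.
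Our function is $f=h\circ g$.
By construction,
\begin{equation}\label{eq:sum}
f(x)=\sum_{j\ge1}\big(f_j(x)+e_j(x_1)\big),
\end{equation}
where $e_j$ runs out and back along the arc of scale $j$ on $I_j'$ and vanishes elsewhere.
On the grid $V^D$ we have $\varphi=1$, so
\begin{equation}\label{eq:grid}
f(x)=a\,T^D(x)\quad\text{for }x\in V^D,\qquad\text{where }T^D(x)=\big(T(x^{(1)}),\dots,T(x^{(D)})\big).
\end{equation}

\subsection{The Function Has Finite Cost and Bottleneck Rank One}
The arguments here hold for every choice of the tables.
We first check that the following families, indexed by $j$, are cheap.

The slope of $\psi$ has total variation $O(m^3)$.
So $m^{-3}\varphi$ is cheap by Lemma~\ref{lem:cheap}(a,b).

Extend $s\mapsto ma\,\alpha(m^3s)$ and $s\mapsto ma\,\beta(m^3s)$ by constants from $[0,m^{-3}]$ to $[0,1]$.
Their initial slopes and the total variations of their slopes are $O(am^{2D+4})$.
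For $me_j$ the corresponding bound is $O(am^{2D+2})$.
Both are $O(1)$ by \eqref{eq:params}, so these families are cheap.

The function $U(z)=\widetilde T(wz)$ is a combination of $N$ disjointly supported translates of $\chi$, with coefficients below $m$.
Its Sobolev norm of order $n+2$ is therefore at most $Cm\sqrt N$.
By the Cauchy--Schwarz inequality, $\int(1+|\omega|^2)|\widehat U(\omega)|\,d\omega\le Cm\sqrt N$.
Passing from $U$ to $\widetilde T$ multiplies frequencies by $1/w=2m^2$.
For $ma\widetilde T$, the integral in Lemma~\ref{lem:cheap}(c) is thus at most $Cam^6\sqrt N=C$, and this family is cheap too.

By \eqref{eq:route} and Lemma~\ref{lem:cheap}(a), the family $m(f_j+e_j)$ is cheap.
Since $m=2^j$, equation \eqref{eq:sum} and Lemma~\ref{lem:cheap}(d) show that $f$ has finite cost.

The map $h$ is $1$-Lipschitz.
If $x_1,x_1'\in I_j$, then $f_j$ maps the segment $[x,x']$ to a path in a simple arc.
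This path covers the subarc between its endpoints, so $|g(x)-g(x')|\le\operatorname{Lip}(f_j)\,|x-x'|\le C|x-x'|$.
Where $x_1\in I_j'$, the slope of $g$ is $4m\Lambda_j\le4$.
Splitting a segment among these slabs shows that $g$ is Lipschitz on the cube.
As $f$ is not constant, $\rBN(f)=1$.

\subsection{Three Lemmas}
Call a network \emph{$c$-bounded} if $\|W_i\|_F^2\le c$ for all $i$. Its biases are unrestricted.
The first lemma limits the number of its distinguishable outputs.

\begin{lemma}\label{lem:pack}
Fix $s\ge0$. For all sufficiently large $\ell$, every $c$-bounded network $F$ of depth $\ell$ and every subset $A$ of a ball of radius $\rho$ satisfy
\[
\Pack\big(F(A),\rho\,2^{-s\ell}\big)\le2^{\kappa(s)\ell}.
\]
\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:entropy} with $\Theta=c\ell$ and $t=2^{-s-1}$, so that $B=2+\kappa(s)\ell/e$.
For large $\ell$, we have $4\cdot2^{-\ell}\sqrt B\le1$ and $B\le\kappa(s)\ell\log2$.
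\end{proof}

The second lemma shows that, at a given resolution, $c$-bounded networks can group their inputs in few ways.
We use two published results.
\begin{itemize}[leftmargin=0.6cm]
\item Consider bias-free real-valued ReLU networks of depth $k$ on $[-1,1]^{d'}$ in which every row of every weight matrix has $\ell_1$ norm at most $1$. Their empirical Rademacher complexity on any $s$ points is at most $2\sqrt{(k+1+\log d')/s}$ \cite[Theorem~2]{grs}.
\item Let $0<\varepsilon<1$. A class of $[-1,1]$-valued functions on $s$ points has an $\varepsilon$-net in the supremum norm whose size has logarithm $O\big((1+\operatorname{fat}(\varepsilon/4))\log^2(2s/\varepsilon)\big)$, where $\operatorname{fat}(\gamma)$ is the fat-shattering dimension at margin $\gamma$ \cite{abch}.
\end{itemize}

\begin{lemma}\label{lem:sets}
Let $Z\subset[0,1]^d$ be finite, $\ell\ge1$ and $0<r<1$. Put $M=6\sqrt d\,\ell\,c^{\ell/2}$.
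There is a family $\mathcal S$ of subsets of $Z$ with
\[
\log|\mathcal S|\le C\,\ell\,(M/r)^2\log^2\big(2|Z|M/r\big)
\]
and the following property.
For every $c$-bounded network $E$ of depth $\ell$, of any output dimension, and every $x_*\in Z$, some $S\in\mathcal S$ satisfies
\[
\{x\in Z:|E(x)-E(x_*)|\le r\}\ \subseteq\ S\ \subseteq\ \{x\in Z:|E(x)-E(x_*)|\le3r\}.
\]
\end{lemma}
\begin{proof}
Let $K_0\subset\R^Z$ be the absolutely convex hull of the functions $1,x_1,\dots,x_d$.
Let $K_{i+1}$ be the absolutely convex hull of $\sigma(K_i)$.
These sets are compact, contain the constant $1$, and consist of functions bounded by $1$.
The elements of $K_\ell$ are bias-free networks of depth $\ell+1$ with input $(x,1)$ and rows of $\ell_1$ norm at most $1$.
On a set shattered with margin $\gamma$, the Rademacher complexity is at least $\gamma$.
Hence $K_\ell$ has $\operatorname{fat}(\gamma)\le C\ell/\gamma^2$, and $MK_\ell$ has an $r$-net of the stated size.
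Let $\mathcal S$ consist of the sets $\{x:\nu(x)\le2r\}$, for $\nu$ in this net.
It remains to prove that $x\mapsto|E(x)-E(x_*)|$ belongs to $MK_\ell$.

Let $z_i(x)$ be the preactivation in layer $i$, and put $\delta_i(x)=z_i(x)-z_i(x_*)$ and $H_i=\sqrt d\,c^{(i-1)/2}$.
We claim that, for every vector $v$,
\begin{equation}\label{eq:hull}
\langle v,\delta_i\rangle\in2iH_i\,|W_i^\top v|\,K_{i-1}.
\end{equation}
For $i=1$ the function is $\langle W_1^\top v,x-x_*\rangle$.
The $\ell_1$ norm of its linear coefficients and the absolute value of its constant term are each at most $\sqrt d\,|W_1^\top v|$, which proves the claim.

Assume \eqref{eq:hull} for $i$, and let $w_k$ be row $k$ of $W_i$.
The Lipschitz bound for the first $i-1$ layers gives $|\delta_{i,k}|\le H_i|w_k|$.
The centered output of unit $k$ is $\sigma(\delta_{i,k}+\zeta)-\sigma(\zeta)$, where $\zeta=z_{i,k}(x_*)$.
It is unchanged if we clip $\zeta$ to $[-H_i|w_k|,H_i|w_k|]$, since it equals $\delta_{i,k}$ at and above the upper end, and $0$ at and below the lower end.
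It therefore lies in $(2i+2)H_i|w_k|K_i$.
The function $\langle v,\delta_{i+1}\rangle$ is the combination of these centered outputs with coefficient vector $W_{i+1}^\top v$.
The Cauchy--Schwarz inequality and $\sum_k|w_k|^2\le c$ give \eqref{eq:hull} for $i+1$.

Finally, if $G$ is a standard Gaussian vector, then $|\delta_\ell|=\sqrt{2\pi}\,\E\,\sigma(\langle G,\delta_\ell\rangle)$ and $\E|W_\ell^\top G|\le\sqrt c$.
By \eqref{eq:hull} and convexity, $|\delta_\ell|\in2\sqrt{2\pi}\,\ell H_\ell\sqrt c\,K_\ell\subseteq MK_\ell$.
\end{proof}

The third lemma gives conditions under which a dense set of addresses produces many combinations of table entries.

\begin{lemma}\label{lem:spread}
Let $k\ge0$, and let $S\subseteq V^k$ have density $\delta=|S|/N^k>0$.
There is a family $\mathcal A(S)$ of fewer than $N^k$ subsets of $V$, each of size at least $N/m^P$, with the following property.
If $T:V\to\{0,\dots,m-1\}$ takes all $m$ values on every member of $\mathcal A(S)$, then
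\[
|T^k(S)|\ge m^k\big(\delta/2^k\big)^{1/P}.
\]
\end{lemma}
\begin{proof}
We use induction on $k$. For $k=0$, take the empty family.
For $k\ge1$ and $v\in V$, let $S_v\subseteq V^{k-1}$ be the slice of $S$ with first entry $v$, and let $\delta_v$ be its density.
Put $A=\{v:\delta_v\ge\delta/2\}$, so that $\sum_{v\in A}\delta_v\ge N\delta/2$.

If $|A|\ge N/m^P$, let $\mathcal A(S)$ consist of $A$ and the members of $\mathcal A(S_v)$ for $v\in A$.
It has at most $1+N(N^{k-1}-1)<N^k$ members.
Choose $m$ elements of $A$ with different values of $T$.
Their slices contribute disjoint subsets of $T^k(S)$, each of size at least $m^{k-1}(\delta/2^k)^{1/P}$.

Otherwise, some $v\in A$ has $\delta_v\ge m^P\delta/2$.
Take $\mathcal A(S)=\mathcal A(S_v)$.
This slice alone contributes at least $m^{k-1}(m^P\delta/2^k)^{1/P}=m^k(\delta/2^k)^{1/P}$ elements.
\end{proof}

\subsection{The Lower Bound}\label{app:lower}
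To a depth $L$ we associate $\ell=\lfloor L/2\rfloor$ and the scale $j(L)=\lceil L/(2P)\rceil$.
At this scale,
\begin{equation}\label{eq:u}
2^{\ell}\le2^{L-\ell}\le u\le2^{P+1}\,2^{\ell}.
\end{equation}

\paragraph{Choice of the tables.}
Let $\mathcal S_L$ be the family given by Lemma~\ref{lem:sets} for $Z=V^D$, depth $\ell$ and the radius $r$ in \eqref{eq:params}, all at scale $j(L)$.
It does not depend on any table.
Since $\log(2|Z|M/r)\le CL$ and $c^\ell\le u^c$,
\[
\log|\mathcal S_L|\le CL^5u^{2\lambda+c}.
\]
Fix $j$. At most $2P$ depths have $j(L)=j$, and they satisfy $L\le2Pj$.
Collect the members of $\mathcal A(S)$ for all these depths and all nonempty $S\in\mathcal S_L$.
The number of sets collected is at most $\exp(Cj^5u^{2\lambda+c})$.
A uniformly random table misses some value on a given one of them with probability at most $m\exp(-N/(um))$.
By \eqref{eq:params}, $c\ge2$ and $P\ge14$,
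\[
\frac{N}{um}=u^{2\lambda+2c-1}m^{-13}\ge2^j\,u^{2\lambda+c}.
\]
For all large $j$, a union bound therefore gives a table $T_j$ that takes all $m$ values on every collected set.
Fix such tables, and choose the finitely many remaining ones arbitrarily.
This completes the definition of $f$.

\paragraph{Splitting a network.}
Suppose that $L$ is large and $R_L(f)<c$, and work at scale $j(L)$.
Some network $F$ of depth $L$ has $\sum_i\|W_i\|_F^2\le cL$ and $\sup|F-f|\le a/4$.
The image of $f$ has diameter at least $a$, so $F$ is not constant and no $W_i$ is zero.
By \eqref{eq:scale}, we can make all Frobenius norms equal to their geometric mean without changing $F$.
We may thus assume that $F$ is $c$-bounded.
Write $F=F'\circ\sigma\circ E$, where $E$ and $F'$ are $c$-bounded networks of depths $\ell$ and $L-\ell$.

\paragraph{The first half maps many inputs into a small ball.}
The cube lies in a ball of radius $\sqrt d$, and \eqref{eq:u} gives $\sqrt d\,2^{-(\lambda+1)\ell}\le r$ for large $L$.
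By Lemma~\ref{lem:pack},
\[
\Pack\big(E(V^D),r\big)\le2^{\kappa_1\ell}\le u^{\kappa_1}.
\]
A maximal $r$-separated subset is an $r$-net.
So there is $x_*\in V^D$ such that at least a fraction $u^{-\kappa_1}$ of the points $x\in V^D$ satisfy $|E(x)-E(x_*)|\le r$.
Lemma~\ref{lem:sets} then gives $S\in\mathcal S_L$ of density at least $u^{-\kappa_1}$ such that $E(S)$ lies in a ball of radius $3r$.
The same is true of $\sigma(E(S))$.

\paragraph{The second half cannot separate them.}
By \eqref{eq:u}, we have $3r\,2^{-(c+1)(L-\ell)}\le ru^{-c}/2=a/2$ for large $L$.
Lemma~\ref{lem:pack}, applied to $F'$, gives
\begin{equation}\label{eq:few}
\Pack\big(F(S),a/2\big)\le2^{\kappa_2(L-\ell)}\le u^{\kappa_2}.
\end{equation}
On the other hand, by \eqref{eq:grid}, grid points with different values of $T^D$ have values of $f$ at distance at least $a$, and hence values of $F$ at distance at least $a/2$.
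The choice of the table and Lemma~\ref{lem:spread} give
\[
\Pack\big(F(S),a/2\big)\ge|T^D(S)|\ge2^{-D/P}m^{D-\kappa_1}=2^{-D/P}\,m\,u^{\kappa_2},
\]
where we used $D-\kappa_1=P\kappa_2+1$.
This contradicts \eqref{eq:few} once $m>2^{D/P}$.
Therefore $R_L(f)\ge c$ for all large $L$. \qed

\section{Proof of Theorem~\ref{thm:entropy}}\label{app:entropy}
Let $z=(z_1,\dots,z_M)$ be a list of points in a Euclidean space.
Let $J$ be uniform on $\{1,\dots,M\}$, let $G$ be an independent standard Gaussian vector, and put $Y=z_J+G$.
Define the mutual information
\[
\I(z)=I(J;Y)=\mathsf h(Y)-\mathsf h(G),
\]
where $\mathsf h$ is differential entropy.
It is unchanged by translations, by orthogonal maps and by appending zero coordinates.
Maps act on a list pointwise.

\begin{lemma}\label{lem:info}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=0.8cm]
\item $\I(\sigma(z))\le\I(z)$.
\item $\I(Wz+b)\le\I(z)+\|W\|_F^2/(2e)$.
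\item If the points lie in a ball of radius $1$, then $\I(z)\le1/2$.
\item If their pairwise distances are at least $\sqrt{8\log M}$, then $\I(z)\ge\log M-2\log2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the points move affinely with a parameter $s$, and let $p_s$ be the density of $Y$.
Its Gaussian tails justify differentiating under the integral and integrating by parts.
This gives $\frac{d}{ds}\mathsf h(Y)=-\E\langle\dot z_J,\nabla\log p_s(Y)\rangle$.
Here $\nabla\log p_s(Y)=\E[z_J\mid Y]-Y$, and $\E\langle\dot z_J,G\rangle=0$.
Let $J'$ be a conditionally independent copy of $J$ given $Y$.
As $J$ and $J'$ are exchangeable,
\begin{equation}\label{eq:motion}
\frac{d}{ds}\I(z(s))=\E\langle\dot z_J,z_J-z_{J'}\rangle=\frac12\,\E\langle\dot z_J-\dot z_{J'},z_J-z_{J'}\rangle.
\end{equation}
Thus $\I$ does not increase along such a motion if no pairwise distance increases.

(a) Take $z(s)=\sigma(z)+(1-s)(z-\sigma(z))$ for $s\in[0,1]$.
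In each coordinate, both $\sigma(z)$ and $z-\sigma(z)$ are nondecreasing functions of $z$.
Hence no pairwise distance increases, and \eqref{eq:motion} applies.

(b) By the invariances, we may assume that $b=0$ and that $W$ is square and diagonal, with entries $s_k\ge0$.
Write $W=W_+W_-$, with diagonal entries $\max(s_k,1)$ and $\min(s_k,1)$ respectively.
Interpolating linearly from the identity to $W_-$ in \eqref{eq:motion} gives $\I(z')\le\I(z)$ for $z'=W_-z$.
Next, $W_+G$ has the law of $G$ plus an independent Gaussian vector, and adding an independent vector does not decrease entropy.
Therefore
\[
\mathsf h(W_+z'_J+G)\le\mathsf h\big(W_+(z'_J+G)\big)=\mathsf h(z'_J+G)+\sum_k\log\max(s_k,1).
\]
Finally, $\log\max(s,1)\le s^2/(2e)$ for all $s\ge0$.

(c) Center the ball at the origin.
The mutual information is at most the average Kullback--Leibler divergence of the law of $z_i+G$ from that of $G$.
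This average is $\E|z_J|^2/2\le1/2$.

(d) Let $p_i$ be the density of $z_i+G$, so that $\int\sqrt{p_ip_k}=e^{-|z_i-z_k|^2/8}$.
By Jensen's inequality,
\[
\log M-\I(z)=\E\log\sum_k\frac{p_k(Y)}{p_J(Y)}\le2\,\E\log\sum_k\sqrt{\frac{p_k(Y)}{p_J(Y)}}\le2\log\Big(1+\frac{M-1}{M}\Big)\le2\log 2.\qedhere
\]
\end{proof}

We now prove the first part of the theorem.
Let $x=(x_1,\dots,x_M)$ be a list of points of $A$.
By homogeneity, $F(x)/(\rho t^L)$ is obtained from $x/\rho$ by a network with weight matrices $W_i/t$ and suitable biases.
Parts (a), (b) and (c) of Lemma~\ref{lem:info} give
\begin{equation}\label{eq:upper}
\I\Big(\frac{F(x)}{\rho t^L}\Big)\le\frac12+\frac{\Theta}{2et^2}=B-\frac32 .
\end{equation}
If the claim failed, we could choose $M=\lfloor e^B\rfloor+1$ points whose outputs have pairwise distances at least $4\rho t^L\sqrt B$.
Since $B<\log M\le2B$, the rescaled outputs have pairwise distances at least $\sqrt{8\log M}$.
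By part (d), the left side of \eqref{eq:upper} then exceeds $B-2\log2>B-\frac32$, a contradiction.

For the second part, let $\X$ lie in a ball of radius $\rho$, and suppose that $R_L(f)<c$ for some real $c$.
Put $B=2+cL/2$ and $\varepsilon_L=4\rho e^{-L/2}\sqrt B$.
Choose a network within $\varepsilon_L$ of $f$ with $\|\theta\|^2\le cL$.
The first part, with $t=e^{-1/2}$, gives
\[
\frac{\log\Pack(f(\X),3\varepsilon_L)}{\log\big(1/(3\varepsilon_L)\big)}\le\frac{2+cL/2}{L/2-O(\log L)}=c+o(1).
\]
If $R_L(f)<c$ for infinitely many $L$, it follows that $\underline{\dim}\,f(\X)\le c$.
If $R_L(f)<c$ for all large $L$, it follows that $\overline{\dim}\,f(\X)\le c$, because the ratios $\varepsilon_L/\varepsilon_{L+1}$ are bounded. \qed

\section{Proof of Theorem~\ref{thm:kaufman}}\label{app:kaufman}
Let $d=4D$.
Start from $[0,1]$ at level $0$, and give each interval two children, its second and its fourth fifth.
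To each of the $2^j$ intervals at level $j\ge1$, attach the trapezoid function that equals $1$ on the interval and falls linearly to $0$ at distance $5^{-j}/4$.
At a given level, the supports are disjoint and lie inside the respective parents.
Let $\psi_j$ be the sum of all trapezoids at level $j$, and let $\psi_j^+$ be the sum over right children only.

Put $\varphi_j(x)=\min_i\psi_j(x_i)$, and define $q_j(x)\in\R^d$ by $q_{j,i}(x)=\min\big(\varphi_j(x),\psi_j^+(x_i)\big)$.
Then $q_j(x)=\varphi_j(x)\,w_j(x)$, where $w_j(x)\in\{0,1\}^d$ records the coordinates with $\psi_j^+(x_i)>0$.
Let $Q:\R^d\to\R^D$ be the linear map that reads each group of four bits as an integer between $0$ and $15$.
Define
\[
f(x)=\sum_{j\ge1}16^{-j}\,Q\,q_j(x).
\]
The slopes of $\psi_j$ and $\psi_j^+$ have total variation $O(10^j)$, so the family $10^{-j}Qq_j$ is cheap.
By Lemma~\ref{lem:cheap}(d) with $\gamma=10/16$, $f$ has finite cost.

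Let $\mathcal C$ be the set of points with $\varphi_j=1$ for all $j$.
It is a product of Cantor sets, so it is closed and has measure zero.
Every sequence $(w_j)$ occurs at some point of $\mathcal C$.
By base-$16$ expansion, $f(\mathcal C)=[0,1]^D$.
Theorem~\ref{thm:entropy} now gives $\liminf_L R_L(f)\ge D$, and Lemma~\ref{lem:cheap}(e) gives $\limsup_L R_L(f)\le D$.

If $\varphi_j(x)>0$, then $\varphi_i(x)=1$ for all $i<j$.
So for $x\notin\mathcal C$, the sequence $(\varphi_j(x))_j$ has the form $(1,\dots,1,s,0,0,\dots)$.
The image of the complement of $\mathcal C$ is therefore contained in countably many segments, and no projection of it contains a disc.
By Brouwer's theorem, the derivative has rank at most one at every interior point outside $\mathcal C$ at which it exists.
Since $f$ is Lipschitz and not constant, $\rJ(f)=1$. \qed

\section{Proof of Observation~\ref{obs}}\label{app:obs}
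We use the known fact that taking the positive part preserves bounded variation of the derivative~\cite{savare}, in an elementary form.

\begin{lemma}\label{lem:derivative}
Let $F:\R^d\to\R^D$ be a locally uniform limit of networks of a fixed depth with $\sum_i\|W_i\|_F^2$ bounded.
Then $(F(sv)-F(0))/s$ converges as $s\downarrow0$, uniformly over $|v|\le1$.
\end{lemma}
\begin{proof}
For a continuous piecewise linear $\phi:\R\to\R$ with successive slopes $a_1,\dots,a_k$, let $\operatorname{Var}(\phi)$ be the total variation of the sequence $0,a_1,\dots,a_k,0$.
This is a seminorm that vanishes on constants.
Passing to $\sigma(\phi)$ replaces by $0$ the run of slopes on each maximal interval where $\phi<0$.
A bounded interval of this kind has slopes of both signs, and an unbounded one is adjacent to an end of the sequence.
In both cases the replacement does not increase the variation.
So $\operatorname{Var}(\sigma(\phi))\le\operatorname{Var}(\phi)$.

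Restrict a network to the line $\R v$.
At layer $i$, the Euclidean norm of the vector of variations of the units grows by a factor of at most $\|W_i\|_F$.
Each output coordinate thus has variation at most $2\prod_i\|W_i\|_F$, and is a difference of two convex functions with bounded Lipschitz constants.
By the Arzel\`a--Ascoli theorem, each coordinate of $s\mapsto F(sv)$ is also a difference of convex functions, and so has a right derivative at $0$.
The convergence is uniform in $v$ because the difference quotients are uniformly Lipschitz in $v$.
\end{proof}

Suppose that $R_L(f)<\infty$, and take networks $F_k\to f$ on $\X$ with $\|\theta_k\|^2/L\to R_L(f)$.
They are uniformly Lipschitz, so we may assume that they converge locally uniformly on $\R^d$ to an extension $F$ of $f$.

The function $x\sin(\log x)$ is Lipschitz and scalar, so it has bottleneck rank one.
It has no right derivative at $0$, so Lemma~\ref{lem:derivative} gives $R_L(f)=\infty$.

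For the second example, take $g(x)=|x|$, and let $h$ interpolate linearly between the values $h(2^{-j})=2^{-j}v_j$, with $h(0)=0$ and $h$ constant on each side of $[0,\frac12]$.
Both maps are Lipschitz, so the bottleneck rank is one.
Every unit vector is the limit of a subsequence of $(v_j)$, and $F(2^{-j}v_j)=2^{-j}v_j$.
The limit in Lemma~\ref{lem:derivative} is therefore the identity.

Given $\varepsilon\in(0,1)$, for a small $s$ and all large $k$, the map $v\mapsto F_k(sv)/s$ is within $\varepsilon$ of the identity on the unit ball.
By Brouwer's theorem, its image contains the ball of radius $1-\varepsilon$.
So on some linear region, the Jacobian determinant of $F_k$ has absolute value at least $(1-\varepsilon)^d$.
This is at most the product, over all layers, of the $d$ largest singular values of the weight matrices.
By the inequality of arithmetic and geometric means, that product is at most $\big(\|\theta_k\|^2/(dL)\big)^{dL/2}$.
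Letting $k\to\infty$ and $\varepsilon\to0$ gives $R_L(f)\ge d$.
Lemma~\ref{lem:cheap}(e) gives $R_L(f)\le d+O(1/L)$. \qed

\end{document}
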